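# Approximate Averaging Determines the Energy of Linear-Span Consensus Optimization on Directed Networks, up to Logarithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the energy that $n$ agents need for smooth, strongly convex consensus optimization on any strongly connected directed network with arbitrary nonnegative link and computation costs. Let $\Phi(\delta)$ be the least expected energy with which a central node can estimate an average of local vectors to relative error $\delta$. For condition number $\kappa\ge2$ and accuracy $\epsilon$ below a fixed inverse power of $n$, the optimal expected energy is $(\Phi(0)+\sqrt\kappa\,\sup_{0<\delta\le1}\delta\Phi(\delta))\ln(1/\epsilon)$, within a factor $O(\ln^3n)$. The result concerns linear-span algorithms and is worst case over the dimension. It holds both for unrestricted message passing and for a single walking token, each with its own $\Phi$. A multilevel accelerated method gives the upper bound. For the lower bound, we turn a semidefinite certificate that averaging is expensive into a hard quadratic problem on tensor spaces. We also show that neither uniform sampling nor the cost of visiting groups of agents can replace $\Phi$: on directed networks, each can be wrong by a power of $n$.**

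***Index Terms*—Average consensus, consensus optimization, directed networks, energy efficiency, lower bounds, token algorithms.**

## I. Introduction

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a strongly connected directed network. Its nodes include agents $1,\dots,n$, where $n\ge2$, and any other nodes are relays. The agents cooperate to solve

$$\underset{x\in\mathbb R^p}{\text{minimize}}\quad F(x):=\frac1n\sum_{i=1}^nf_i(x)\tag{1}$$

where only agent $i$ has access to $f_i$. Sending one vector over edge $e$ costs $c_e\ge0$, and one local computation at agent $i$ costs $c_i\ge0$. We ask how much energy is needed in total.

### A. Motivation and Background

Mao, Gu, and Yin [1] proposed walk proximal gradient (WPG) for networks of battery-powered devices. With unit costs and condition number $\kappa$, their energy bound is $O(n\kappa^2\ln(1/\epsilon))$ on a Hamiltonian cycle. It grows by a factor of the diameter on a general strongly connected network. They compared this bound with the upper bounds of other methods, which leaves open what a given network actually requires.

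They also observed that WPG computes an exact average in one pass. We show that averaging, when considered at *all* accuracies, governs the energy of the general problem.

Directed networks are the appropriate setting for radio energy. One transmission reaches many receivers, so its cost cannot be assigned to independent two-way links. A broadcast is instead modeled by a relay with one incoming edge, charged the transmission energy, and one outgoing edge per receiver, charged the reception energy. This device is familiar from minimum-energy broadcasting [2].

### B. Contributions

Section III defines the *averaging profile* $\Phi(\delta)$, which depends only on the network. Put

$$\Lambda:=\sup_{0<\delta\le1}\delta\,\Phi(\delta).\tag{2}$$

Suppose that every $f_i$ is $L$-smooth and $\mu$-strongly convex, that $\kappa=L/\mu\ge2$, and that $\epsilon\le n^{-C_0}$ for an absolute constant $C_0$. Let $E^*$ be the least worst-case expected energy with which a linear-span algorithm reduces the expected objective gap by the factor $\epsilon$, in every dimension. We prove

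$$\Omega\!\left(\frac{\Phi(0)}{\ln^2n}+\frac{\sqrt\kappa\,\Lambda}{\ln n}\right)\le\frac{E^*}{\ln(1/\epsilon)}\le O\!\left(\Phi(0)\ln n+\sqrt\kappa\,\Lambda\ln^2n\right).\tag{3}$$

The constants are absolute. The statement holds for general message passing and, with the corresponding profile, for single-token algorithms.

The main technical contribution is the lower bound. Classical constructions force an algorithm to *visit* certain agents before it can advance along a chain of coordinates. Ours forces it to *estimate an average* before it can advance. The bound allows proximal steps, randomization, adaptive routing, and messages of unlimited length.

Three examples show why the characterization takes this form.

1) A single token can require $\sqrt n$ times the energy of general message passing, up to logarithms.
2) Uniformly sampled batches can overestimate $\Lambda$ by $\Omega(n^{1/4}/\ln n)$.
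3) The cost of visiting all large groups of agents can underestimate $\Lambda$ by $\Omega(n^{1/36}/\ln^9n)$.

The hard instances have very large dimension. We also do not give an efficient procedure for finding optimal averaging schemes. These are designed once per network, independently of the local functions.

### C. Organization

Section II reviews earlier work, and Section III specifies the model. The algorithm is developed in Section IV and analyzed in Section V. Section VI proves (3), Section VII gives the examples, and Section VIII concludes.

## II. Related Work

Among *deterministic incremental* methods, WPG [1] and the closely related DIAG method [3] converge linearly under a cyclic order.

*Randomized incremental* methods can use fewer gradients. Katyusha [4] needs $O((n+\sqrt{n\kappa})\ln(1/\epsilon))$ of them, and Woodworth and Srebro [5] proved a nearly matching oracle lower bound. Variants with arbitrary sampling distributions are analyzed in [6]. These results do not account for the routes that reach the sampled agents. Hendrikx [7] developed accelerated token methods on complete graphs, with extensions to general graphs. Even [8] proved hitting-time lower bounds for a prescribed Markov chain. Here the routing is part of the algorithm being optimized.

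For *round-based* methods, Arjevani and Shamir [9] and Scaman *et al.* [10] obtained tight bounds by dividing Nesterov's quadratic chain [11] among agents. A round has the same cost however many links it uses. Other work studies bit complexity [12], time under bandwidth constraints [13], and primal-dual updates with unequal costs and frequencies [14]. None of these works characterizes total energy on each directed network.

## III. Preliminaries

*Assumption 1:* Each $f_i$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient, with $\kappa:=L/\mu\ge2$.

We write $x^*$ for the solution of (1) and $F^*=F(x^*)$.

*Definition 1 (Linear-Span Algorithm):* Each node has a memory, which is a subspace of $\mathbb R^p$ and is initially $\{0\}$. An execution is a finite sequence of two kinds of actions.

1) In a *computation*, agent $i$ chooses $x$ in its memory and adds $\nabla f_i(x)$, or $\mathbf{prox}_{\eta f_i}(x)$ for some $\eta>0$, to that memory. The energy is $c_i$.
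2) In a *message*, a node sends $k\ge1$ vectors from its memory along an edge $e$. The energy is $kc_e$.

The output belongs to the memory of some node. In the *walk model*, successive messages must form a walk. The *general model* has no such restriction.

This follows the black-box model of [10]. Simultaneous actions are listed in any order consistent with causality. Our lower bound applies to each execution separately, so it does not matter how the actions are chosen. Its proof charges only $c_e$ per message.

Let $d(u,v)$ be the least cost of a path from $u$ to $v$.

*Definition 2 (Hub and Set Cost):* Let $\rho$ be the smallest number for which some node $h$ satisfies $\max\{d(h,i),d(i,h)\}\le\rho$ for at least $n/2$ agents $i$. Fix such a *hub* $h$, and call this set of agents the *core* $Z$. For a set $S$ of agents, $C(S)$ is $\sum_{i\in S}c_i$ plus the following routing cost:

1) in the general model, the least cost of a subgraph containing paths from $h$ to each agent of $S$ and back;
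2) in the walk model, the least cost of a closed walk through $h$ and all of $S$.

In both models, $C$ is monotone and subadditive.

*Definition 3 (Averaging Profile):* A *$\delta$-scheme* is a random set $S$ of agents together with random real weights $\lambda_i$, supported on $S$ and summing to one, such that

$$\mathbb E\Big\|\sum_i\lambda_ig_i-\frac1n\sum_ig_i\Big\|^2\le\frac{\delta^2}n\sum_i\|g_i\|^2\tag{4}$$

for all vectors $g_1,\dots,g_n$. The profile $\Phi(\delta)$ is the minimum of $\mathbb E\,C(S)$ over all $\delta$-schemes.

Condition (4) is equivalent to

$$n\,\mathbb E\big[(\lambda-\mathbf 1/n)(\lambda-\mathbf 1/n)^{\mathsf T}\big]\preceq\delta^2I.\tag{5}$$

The minimum is attained. Indeed, we may replace $\lambda$ by $\mathbb E[\lambda\mid S]$ and take a minimizing sequence along which the set probabilities converge. The weights of each set with positive limiting probability are bounded, so they converge along a subsequence. Note that $\Phi$ is nonincreasing and $\Phi(0)=C(\{1,\dots,n\})$.

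*Lemma 1:* We have $\Phi(1/(2n))\ge\frac34\Phi(0)$ and $\Phi(0)=O(\Lambda\sqrt n\ln n)$.

*Proof:* Applying (4) to the indicator of agent $i$ gives $\Pr(i\notin S)\le n\delta^2$. For $\delta=1/(2n)$, the set $S$ therefore contains all agents with probability at least $3/4$.

For $\delta=1/(2\sqrt n)$, independent draws cover all agents after $O(\ln n)$ draws in expectation. Subadditivity and Wald's identity give $\Phi(0)\le O(\ln n)\Phi(\delta)\le O(\ln n)\Lambda/\delta$. ■

## IV. Multilevel Averaging Gradient

The multilevel averaging gradient (MAG) method uses a scheme of accuracy about $2^{-l}$ once every $2^l$ iterations. Set

$$J:=\big\lceil\log_2\min\{\sqrt\kappa,2\sqrt n\}\big\rceil\ge1.$$

For $0\le l<J$, fix an optimal $2^{-l}$-scheme, of cost $\Phi_l:=\Phi(2^{-l})$. At level $J$, use the exact average, of cost $\Phi_J:=\Phi(0)$.

These schemes may be biased. We remove the bias by randomized telescoping, as in [15]. Given $g_1,\dots,g_n$, let $G_l$ and $G_l'$ be estimates produced by the level-$l$ scheme. Define

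$$\mathcal A_j(g):=G_j+\sum_{l=j+1}^J3^{l-j}\chi_l\,(G_l-G'_{l-1})\tag{6}$$

where $\chi_l$ is Bernoulli with mean $3^{j-l}$ and all draws are independent. A difference is evaluated only if $\chi_l=1$.

*Lemma 2:* The estimate $\mathcal A_j(g)$ is unbiased for $\frac1n\sum_ig_i$, and its variance is at most $28\cdot4^{-j}\cdot\frac1n\sum_i\|g_i\|^2$. The sets that it uses have expected total cost at most $\frac43\sum_{l=j}^J3^{j-l}\Phi_l$.

*Proof:* The expectation telescopes to $G_J$, which is exact. Normalize $\frac1n\sum_i\|g_i\|^2=1$. Then $\mathbb E\|G_l-G'_{l-1}\|^2\le9\cdot4^{-l}$. By independence, the variance is at most

$$4^{-j}+9\sum_{l>j}3^{l-j}4^{-l}\le28\cdot4^{-j}.$$

The expected cost is $\Phi_j+\sum_{l=j+1}^J3^{j-l}(\Phi_l+\Phi_{l-1})$, which gives the last claim. ■

Set $\tau:=20\sqrt\kappa$, $\tau_l:=2^{-l}\tau$, and $\sigma:=\sum_{l=0}^J\tau_l$. Let $T$ be the smallest multiple of $2^J$ that is at least $4(J+1)\tau$. MAG starts from zero and repeats Algorithm 1, using the output of each stage as the next input.

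**Algorithm 1** One Stage of MAG

**Initialization:** given $x^0$, set $y_l=m_l=x^0$ for $l=0,\dots,J$.

**Repeat** for $t=1,\dots,T$:

1. Set $\hat x^t=(m_0+\sum_l\tau_ly_l)/(1+\sigma)$. Write $\hat y_0=\hat x^t$, and $\hat y_l=y_l$ for $l\ge1$.
2. For each $l$ such that $2^l$ divides $t-1$, use fresh randomness to refresh
$$g_l=\begin{cases}\mathcal A_l\big((\nabla f_i(\hat y_l)-\nabla f_i(y_{l+1}))_{i=1}^n\big),&l<J\\ \nabla F(y_J),&l=J.\end{cases}$$
3. Set $z^t=\big(\sum_l\tau_lm_l-\mu^{-1}\sum_lg_l\big)/\sigma$.
4. Set $x^t=(z^t+\sum_l\tau_ly_l)/(1+\sigma)$.
5. For each $l$ such that $2^l$ divides $t$, replace $(y_l,m_l)$ by the mean of the last $2^l$ pairs $(x^s,z^s)$.

**Output:** $\bar x=\frac1T\sum_{t=1}^Tx^t$.

### A. Communication Strategy

The hub performs all updates except the gradient evaluations. To serve a sampled set $S$ in the general model, it sends two query points along a tree directed away from $h$. The weighted gradient differences are then summed along a tree directed toward $h$. In the walk model, the token carries the two points and a running sum.

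In either case, the energy is at most $3C(S)$. The sets and weights do not depend on the data, so they can be drawn in advance and stored in routing tables.

### B. Comparison With Similar Works

1) *Katyusha [4]:* Its negative momentum pulls the query toward one snapshot. Steps 1 and 4 apply this idea at every level.
2) *Nested Variance Reduction [16]:* The telescoping gradient estimate in step 2 comes from this work on nonconvex problems. Its error at level $l$ persists for $2^l$ iterations. The centers $m_l$ in step 3 let an accelerated method absorb that error.

### C. Energy Per Stage and Storage Requirement

*Remark 1:* The hub stores $O(J)$ vectors, and the other nodes keep no vectors between requests. Level $j$ is refreshed $T2^{-j}$ times. By Lemma 2, the expected energy of one stage is at most

$$4T\sum_{j=0}^J2^{-j}\sum_{l=j}^J3^{j-l}\Phi_l\le12\,T\sum_{l=0}^J2^{-l}\Phi_l.\tag{7}$$

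Suboptimal schemes may also be used, with their costs in place of $\Phi_l$.

## V. Convergence Analysis

We use the convex, nonnegative Lyapunov function

$$P(x,z):=F(x)-F^*+\frac\mu2\|z-x^*\|^2.$$

*Lemma 3 (Descent Lemma):* Under Assumption 1, let $y_l,m_l$ be the values used in steps 1–4 of iteration $t$. Then

$$\mathbb E[F(x^t)-F^*]\le\sum_{l=0}^J\tau_l\,\mathbb E\big[P(y_l,m_l)-P(x^t,z^t)\big].\tag{8}$$

*Proof:* Let $\ell(x):=F(\hat x^t)+\langle\nabla F(\hat x^t),x-\hat x^t\rangle$ and $D_l:=F(y_l)-\ell(y_l)\ge0$. We have $x^t-\hat x^t=(z^t-m_0)/(1+\sigma)$ and $1+\sigma\ge\tau$. Smoothness and step 4 give

$$(1+\sigma)F(x^t)\le\ell(z^t)+\sum_l\tau_l\big(F(y_l)-D_l\big)+\frac L{2\tau}\|z^t-m_0\|^2.\tag{9}$$

By convexity, $\ell(z^t)\le F^*+\langle\nabla F(\hat x^t),z^t-x^*\rangle$.

For $l<J$, put $\zeta_l:=g_l-\nabla F(\hat y_l)+\nabla F(y_{l+1})$. Telescoping and step 3 yield

$$\nabla F(\hat x^t)=\mu\sum_l\tau_l(m_l-z^t)-\sum_{l<J}\zeta_l.$$

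Substitute these relations into (9), and use

$$2\langle m_l-z^t,z^t-x^*\rangle=\|m_l-x^*\|^2-\|z^t-x^*\|^2-\|z^t-m_l\|^2.$$

Since $L/(2\tau)\le\mu\tau_0/4$, we obtain

$$\begin{aligned}F(x^t)-F^*\le{}&\sum_l\tau_l\big[P(y_l,m_l)-P(x^t,z^t)-D_l\big]\\&-\sum_l\frac{\mu\tau_l}4\|z^t-m_l\|^2-\sum_{l<J}\langle\zeta_l,z^t-x^*\rangle.\end{aligned}\tag{10}$$

The points $\hat y_l$, $y_{l+1}$, and $m_l$ were fixed before the latest refresh of $g_l$. Hence $\mathbb E\langle\zeta_l,m_l-x^*\rangle=0$. By Young's inequality, the second line of (10) has expectation at most $\sum_{l<J}\mathbb E\|\zeta_l\|^2/(\mu\tau_l)$.

A convex $L$-smooth function satisfies [11, Th. 2.1.5]

$$\|\nabla f(y)-\nabla f(x)\|^2\le2L\big(f(y)-f(x)-\langle\nabla f(x),y-x\rangle\big).$$

Inserting $\nabla f_i(\hat x^t)$ between the two gradients therefore gives

$$\frac1n\sum_i\|\nabla f_i(\hat y_l)-\nabla f_i(y_{l+1})\|^2\le4L(D_l+D_{l+1}).$$

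Lemma 2 now implies

$$\sum_{l<J}\frac{\mathbb E\|\zeta_l\|^2}{\mu\tau_l}\le\frac{112\kappa}{\tau^2}\sum_{l<J}\tau_l\,\mathbb E[D_l+D_{l+1}]\le\frac{336}{400}\sum_{l=0}^J\tau_l\,\mathbb ED_l.$$

The terms $-\tau_lD_l$ in (10) absorb this quantity. ■

*Theorem 1:* Under Assumption 1, one stage of MAG satisfies

$$\mathbb E[F(\bar x)-F^*]\le\tfrac12\big(F(x^0)-F^*\big).$$

*Proof:* Sum (8) over $t$. Fix $l$ and divide the iterations into consecutive blocks of length $2^l$. By convexity and step 5, the sum of $P(x^t,z^t)$ over a block is at least $2^l$ times the next value of $P(y_l,m_l)$. Thus level $l$ contributes at most

$$2^l\tau_lP(x^0,x^0)\le2\tau\big(F(x^0)-F^*\big).$$

Sum over the $J+1$ levels, divide by $T\ge4(J+1)\tau$, and apply Jensen's inequality. ■

## VI. Energy Consumption Analysis

All results in this section hold in both models.

### A. Energy Consumption of MAG

*Theorem 2:* Under Assumption 1, for $0<\epsilon\le1/2$, MAG finds $x$ with $\mathbb E[F(x)-F^*]\le\epsilon(F(0)-F^*)$ using expected energy

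$$O\Big(\big(\Phi(0)\ln n+\sqrt\kappa\,\Lambda\ln^2n\big)\ln(1/\epsilon)\Big).$$

*Proof:* By Theorem 1, $\lceil\log_2(1/\epsilon)\rceil$ stages suffice. Since $2^J\le2\sqrt\kappa$, we have $T=O(\sqrt\kappa\ln n)$. In the last sum of (7), each term with $l<J$ is at most $\Lambda$. By Lemma 1, the remaining term satisfies

$$2^{-J}\Phi(0)\le\frac{\Phi(0)}{\sqrt\kappa}+\frac{\Phi(0)}{2\sqrt n}\le\frac{\Phi(0)}{\sqrt\kappa}+O(\Lambda\ln n).$$

Substitution into (7) proves the claim. ■

### B. Construction of a Hard Instance

Fix $\epsilon>0$ and $0<\delta\le1$ with $\Phi(\delta)>0$. We first find a direction that the agents can represent jointly, but that no inexpensive set of agents can approximate. Below, $\Pi_W$ denotes orthogonal projection onto $W$.

*Lemma 4:* There are a unit vector $\xi\in\mathbb R^n$, vectors $u_i\in\mathbb R^n$ with $\|u_i\|\le1$, and numbers $a_i\ge0$ with the following properties, where $s:=(\frac1n\sum_ia_i^2)^{-1}$.

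1) $\frac1n\sum_ia_iu_i=\xi$, $\ \delta^2/19\le s\le1/4$, and $sa_i\le3$ for every $i$.
2) If $C(S)<\Phi(\delta)$, then $U_S:=\operatorname{span}\{u_i:i\in S\}$ satisfies $\|\Pi_{U_S}\xi\|^2\le1/2$.

*Proof:* Call $\lambda$ *cheap* if its entries sum to one and its support costs less than $\Phi(\delta)$. Consider the convex hull of the matrices $n(\lambda-\mathbf 1/n)(\lambda-\mathbf 1/n)^{\mathsf T}$ over cheap $\lambda$, viewed as operators on $\mathbf 1^\perp$. By (5) and the definition of $\Phi$, this hull is disjoint from $\{M:M\preceq\delta^2I\}$.

Separate the two convex sets by a hyperplane. The second set is unbounded in every negative semidefinite direction, so the normal $Y$ can be taken positive semidefinite with trace one. Extending it by $Y\mathbf 1=0$, we get $n\lambda^{\mathsf T}Y\lambda\ge\delta^2$ for every cheap $\lambda$. If no $\lambda$ is cheap, take any such $Y$.

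Let $\xi=\mathbf 1/\sqrt n$, and let $w_i$ be column $i$ of $\sqrt n\,Y^{1/2}$. Then $w_i\perp\xi$, and

$$\sum_iw_i=0,\qquad\frac1n\sum_i\|w_i\|^2=1,\qquad\Big\|\sum_i\lambda_iw_i\Big\|\ge\delta\quad\text{for cheap }\lambda.\tag{11}$$

The set $I_0:=\{i:\|w_i\|\le4/\delta\}$ has at least $15n/16$ elements. Also, $\sum_{i\notin I_0}\|w_i\|\le n\delta/4$. Thus the mean $\bar w$ of $w_i$ over $I_0$ has norm at most $\delta/3$. With $N_i:=1+\|w_i\|$, define

$$u_i:=\frac{(\delta/2)\xi+w_i-\bar w}{N_i},\qquad a_i:=\begin{cases}\dfrac{2nN_i}{\delta|I_0|},&i\in I_0\\0,&i\notin I_0.\end{cases}$$

Then $\|u_i\|\le1$ and $\frac1n\sum_ia_iu_i=\xi$. From $N_i\ge1$ and $\frac1n\sum_iN_i^2\le4$, we get $4/\delta^2\le1/s\le19/\delta^2$. Since $N_i\le5/\delta$ on $I_0$, we also get $sa_i\le8/3$.

Finally, let $C(S)<\Phi(\delta)$. A vector in $U_S$ has the form

$$\frac\delta2\Big(\sum_{i\in S}b_i\Big)\xi+\sum_{i\in S}b_i(w_i-\bar w).$$

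By (11), its component orthogonal to $\xi$ has norm at least $\frac23\delta|\sum_ib_i|$. Its angle with the line through $\xi$ is therefore at least $45^\circ$. ■

Next, we find two large groups that are far apart. They will let us connect the work of any execution to the hub. The proof is the region-growing argument of [17]. Put

$$M:=\lceil\log_2n\rceil,\qquad r:=\rho/(M+1),\qquad\theta:=2M+3.$$

*Lemma 5:* There are disjoint sets $A,B$, each containing at least $n/16$ agents, such that $d(i,j)\ge r$ for all $i\in A$ and $j\in B$.

*Proof:* If $\rho=0$, take a balanced partition. Suppose $\rho>0$. By the minimality of $\rho$, the open out-ball and open in-ball of radius $\rho$ around any agent share fewer than $n/2$ agents. One of them therefore contains fewer than $3n/4$ agents. Assume that this is the out-ball for at least half of the agents, and call those agents *light*. Otherwise, reverse the edges and exchange $A$ and $B$ at the end.

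Start with $A=R=\emptyset$. While $|R|<n/8$, choose a light agent $v\notin R$. Let $R_j$ consist of the agents outside $R$ at distance at most $jr$ from $v$. Since $|R_0|\ge1$ and $2^M\ge n$, some $0\le j<M$ satisfies $|R_{j+1}|\le2|R_j|$. Add $R_j$ to $A$ and $R_{j+1}$ to $R$.

At termination, $n/8\le|R|<7n/8$ and $|A|\ge|R|/2$. Every agent at distance at most $r$ from $A$ belongs to $R$. Let $B$ consist of the agents outside $R$. ■

We now define the instance. Let $\alpha:=(L-\mu)/20$, and let $q\in(0,1)$ solve

$$\alpha s(1-q)^2=\mu q.\tag{12}$$

Choose an integer $D\ge1$ with $q^{2D}\le\epsilon$. The variable is $x=(x_0,\dots,x_D)$, with

$$x_j\in(\mathbb R^n)^{\otimes\lfloor j/5\rfloor}.$$

In particular, $x_0$ is a scalar. For $1\le j\le D$, link $j$ joins $x_{j-1}$ to $x_j$. There are two kinds of links.

1) *Gate links.* For $j\equiv1,2,3,4\pmod5$, the link is held by $X_j=Z,A,B,Z$, respectively. Set
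$$\psi_{ij}(x):=\frac{sn}{|X_j|}\|x_{j-1}-x_j\|^2\quad\text{for }i\in X_j$$
and $\psi_{ij}:=0$ for the other agents.
2) *Averaging links.* For $j\equiv0\pmod5$, every agent holds the link. Set
$$\psi_{ij}(x):=\|\gamma_ix_{j-1}-(I\otimes u_i^{\mathsf T})x_j\|^2,\qquad\gamma_i:=q\langle u_i,\xi\rangle+(1-q)sa_i$$
where $I\otimes u_i^{\mathsf T}$ contracts the last tensor factor.

The local functions are

$$f_i(x):=\frac\mu2\|x\|^2-\frac{\mu x_0}{1-q}+\frac\alpha2\Big(\sum_{j=1}^D\psi_{ij}(x)+s(1-q)\|x_D\|^2\Big).\tag{13}$$

*Lemma 6:* The functions (13) satisfy Assumption 1. Moreover,

$$x_j^*=q^j\xi^{\otimes\lfloor j/5\rfloor},\qquad F(0)-F^*=\frac\mu{2(1-q)}.\tag{14}$$

*Proof:* We have $sn/|X_j|\le4$ and $|\gamma_i|\le3$. Hence $\psi_{ij}(x)\le10(\|x_{j-1}\|^2+\|x_j\|^2)$, and the parenthesis in (13) lies between $0$ and $20\|x\|^2$. This verifies Assumption 1.

Write $\xi_j:=\xi^{\otimes\lfloor j/5\rfloor}$. At the proposed solution, the residual of agent $i$ in averaging link $j$ is $q^{j-1}(1-q)sa_i\xi_{j-1}$. Lemma 4 gives $\frac1n\sum_ia_iu_i=\xi$ and $\frac1n\sum_ia_i\gamma_i=1$. The contribution of this link to blocks $(j-1,j)$ of $\nabla F$ is therefore

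$$\alpha s(1-q)q^{j-1}\,(\xi_{j-1},-\xi_j).$$

A gate link contributes the same expression. For $1\le j\le D$, block $j$ of $\nabla F$ thus equals $q^{j-1}(\mu q-\alpha s(1-q)^2)\xi_j=0$. At $j=D$, the last term of (13) takes the place of the missing next link. Block $0$ equals $\mu+\alpha s(1-q)-\mu/(1-q)=0$.

Since $F$ is quadratic, $F(0)-F^*=\mu x_0^*/(2(1-q))$. ■

### C. Lower Bound on Energy Consumption

Fix an execution on (13) with energy $E$. One computation *precedes* another if they are equal, or if a time-ordered chain of messages leads from the first to the second. An empty chain is allowed for an earlier computation at the same agent. Precedence of the current state of a node is defined in the same way.

A *trace* of length $j$ is a sequence of computations $e_1,\dots,e_j$ in which each precedes the next and the agent of $e_k$ holds link $k$. Its *letters* are the agents $i_1,\dots,i_t$ of $e_5,e_{10},\dots,e_{5t}$, where $t=\lfloor j/5\rfloor$. Its *vector* equals $u_{i_1}\otimes\dots\otimes u_{i_t}$ in block $j$ and zero elsewhere. An empty tensor product equals one.

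A trace is *available* at a node if its last computation precedes the current state of that node. The empty trace is always available.

*Lemma 7:* The memory of each node is contained in the span of the vectors of its available traces.

*Proof:* Messages preserve this property. Consider a computation $e$ by agent $i$, and let $\mathcal M$ be the stated span just after $e$. It contains the coefficient vector of the linear term in (13). We show that it is invariant under $\nabla^2f_i$.

The terms involving $\|x\|^2$ and $\|x_D\|^2$ only rescale trace vectors. A link $j$ held by $i$ acts only on traces of length $j-1$ or $j$. Truncate such a trace to length $j-1$, and form a second trace by appending $e$. Both are available. By the formula for $\psi_{ij}$, the Hessian of the link maps the original vector to a linear combination of the vectors of these two traces.

Thus $\mathcal M$ is invariant under $\nabla^2f_i$, and hence under $(I+\eta\nabla^2f_i)^{-1}$. It contains the result of either type of computation. ■

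We divide the execution by energy. Put $\omega:=\Phi(\delta)/\theta$ and $K:=\lfloor E/\omega\rfloor$. A computation belongs to *window* $k\in\{0,\dots,K\}$ if the energy spent up to and including it lies in $[k\omega,(k+1)\omega)$. Let $S_k$ contain every agent that occurs, in some trace, as the middle one of three consecutive letters computed in window $k$.

*Lemma 8:* For every $k$, we have $C(S_k)<\Phi(\delta)$.

*Proof:* Assume that $S_k$ is nonempty. Consider the actions after the first computation of the window, up to and including its last computation. Their total energy is less than $\omega$. Let $H$ be the subgraph used by their messages.

A *gate walk* is a walk in $H$ that starts in $Z$, visits $A$, then visits $B$, and ends in $Z$. Its distinct edges cost at least $r$. For each $i\in S_k$, the defining trace passes through a gate walk before reaching $i$ and through another after leaving $i$. Since $A\cap B=\emptyset$, the computation of $i$ is not the first in the window. Its energy is thus included among the actions considered.

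In the general model, choose a maximal family of node-disjoint gate walks. For each member, add shortest paths from $h$ to its start and from its end to $h$. These two paths cost at most $2\rho=2(M+1)r$. The enlarged subgraph therefore costs at most $\theta$ times the cost of $H$. Every gate walk meets the family, so it contains a node connected to $h$ in both directions. Consequently, each agent of $S_k$ is connected to $h$ in both directions.

In the walk model, the messages form one walk, of cost at least $r$. The portion between its first and last visits to $Z$ contains $S_k$. Closing this portion through $h$ adds at most $2\rho$, which again multiplies the cost by at most $\theta$.

In both models, $C(S_k)<\theta\omega=\Phi(\delta)$. ■

The next lemma is the key step. It bounds the whole span of the trace vectors, so it also covers combinations with arbitrarily large coefficients.

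*Lemma 9:* Let $t=2K+1$, and let $W$ be the span of $u_{i_1}\otimes\dots\otimes u_{i_{3t}}$ over all traces with at least $3t$ letters. Then $\|\Pi_W\xi^{\otimes3t}\|^2\le1/2$.

*Proof:* Group the letters into triples. Put $U:=(\mathbb R^n)^{\otimes3}$ and $V_k:=\mathbb R^n\otimes U_{S_k}\otimes\mathbb R^n$. By Lemmas 4 and 8, $\|\Pi_{V_k}\xi^{\otimes3}\|^2\le1/2$.

Define $W_{b,-1}:=\{0\}$ for $b\ge0$, $W_{0,k}:=\mathbb R$ for $k\ge0$, and

$$W_{b,k}:=W_{b-1,k-1}\otimes U+W_{b-1,k}\otimes V_k.\tag{15}$$

These spaces increase with $k$, because induction on $b$ gives $W_{b,k-1}\subseteq W_{b-1,k-1}\otimes U\subseteq W_{b,k}$.

For a trace, let $k_b$ be the window of letter $3b$, and set $k_0=0$. If $k_b=k_{b-1}$, all of triple $b$ lies in that window, so its tensor belongs to $V_{k_b}$. Otherwise, $k_{b-1}\le k_b-1$. In either case, induction and (15) place the tensor of the first $3b$ letters in $W_{b,k_b}$. Hence $W\subseteq W_{t,K}$.

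Because the spaces are nested, (15) can be written as the orthogonal sum

$$W_{b,k}=\big(W_{b-1,k-1}\otimes U\big)\oplus\big((W_{b-1,k}\ominus W_{b-1,k-1})\otimes V_k\big)$$

where $\ominus$ denotes the relative orthogonal complement. Thus $\pi_{b,k}:=\|\Pi_{W_{b,k}}\xi^{\otimes3b}\|^2$ satisfies

$$\pi_{b,k}\le\pi_{b-1,k-1}+\tfrac12(\pi_{b-1,k}-\pi_{b-1,k-1})=\tfrac12(\pi_{b-1,k-1}+\pi_{b-1,k}).$$

By induction, $\pi_{b,k}\le\Pr(\operatorname{Bin}(b,1/2)\le k)$. This probability equals $1/2$ at $(b,k)=(2K+1,K)$. ■

*Theorem 3:* Let $L\ge2\mu>0$, $0<\delta\le1$, and $0<\epsilon<1/9$. There are quadratic functions in a finite dimension, satisfying Assumption 1, with the following property. Every linear-span execution whose output obeys $F(x)-F^*\le2\epsilon(F(0)-F^*)$ has energy

$$E\ge\frac{\Phi(\delta)}{2\theta}\left(\frac{\ln(1/(9\epsilon))}{60\ln\big(1+28/(\delta\sqrt\kappa)\big)}-1\right).\tag{16}$$

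*Proof:* The claim is trivial if $\Phi(\delta)=0$. Otherwise, use (13) and put $j_0:=15(2K+1)$. For $j_0\le j\le D$, Lemma 7 places $x_j$ in the tensor product of $W$ with the remaining factors. Lemma 9 then gives $\|x_j-x_j^*\|^2\ge q^{2j}/2$. By strong convexity and (14),

$$F(x)-F^*\ge\frac\mu4\cdot\frac{q^{2j_0}-q^{2D+2}}{1-q^2}\ge\frac{q^{2j_0}-\epsilon}4\big(F(0)-F^*\big)$$

whenever $j_0\le D$. Hence $q^{2j_0}\le9\epsilon$. This conclusion also holds if $j_0>D$, by the choice of $D$.

By (12), Lemma 4, and $\kappa\ge2$,

$$(q^{-1/2}-q^{1/2})^2=\frac\mu{\alpha s}\le\frac{760}{\delta^2\kappa}.$$

It follows that $\ln(1/q)\le2\ln(1+28/(\delta\sqrt\kappa))$. Combining this with $30(2K+1)\ln(1/q)\ge\ln(1/(9\epsilon))$ and $K\le\theta E/\Phi(\delta)$ proves (16). ■

*Corollary 1:* There is an absolute constant $C_0$ such that (3) holds for linear-span algorithms on every strongly connected network, in both models, whenever $\kappa\ge2$ and $\epsilon\le n^{-C_0}$.

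*Proof:* Theorem 2 gives the upper bound. By Markov's inequality, an algorithm with expected relative gap at most $\epsilon$ meets the hypothesis of Theorem 3 with probability at least $1/2$. For sufficiently large $C_0$ and every $\delta\in[1/(2n),1]$, we obtain

$$E^*=\Omega\left(\frac{\Phi(\delta)\ln(1/\epsilon)}{\ln n\,\ln\big(1+28/(\delta\sqrt\kappa)\big)}\right).$$

Taking $\delta=1/(2n)$ and applying Lemma 1 gives the first term of the lower bound in (3). Lemma 1 also shows that restricting (2) to $\delta\ge1/(2n)$ loses at most a factor $4/3$. Using $\ln(1+z)\le z$ and optimizing over $\delta$ gives the second term. The larger of the two terms is at least half their sum. ■

## VII. Discussion

We give three examples, all with $c_i=0$. The notation $\tilde\Theta$ hides powers of $\ln n$, and energies are stated per factor $\ln(1/\epsilon)$.

### A. The Cost of Using a Single Token

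Taking the trace in (5) gives $\mathbb E[1/|S|]\le\delta^2+1/n$. Thus a $\delta$-scheme uses $\Omega(\min\{n,\delta^{-2}\})$ agents in expectation. Uniform sampling or exact averaging attains this order. On the complete graph with unit costs, (3) therefore recovers the familiar $\tilde\Theta(n+\sqrt{n\kappa})$.

Now take a one-way relay path with $\Delta\ge1$ unit edges. Connect its last node to each of $n\ge3$ agents, and each agent to its first node, by unit edges. The hub lies on the path. For nonempty $S$, we have $C(S)=\Delta+2|S|$ in the general model and $C(S)=(\Delta+2)|S|$ in the walk model. The optimal energies are, respectively,

$$\tilde\Theta\big(n+(\Delta+\sqrt n)\sqrt\kappa\big)\qquad\text{and}\qquad\tilde\Theta\big(\Delta(n+\sqrt{n\kappa})\big).$$

For $\Delta=\lceil\sqrt n\rceil$, every single-token algorithm in our class loses a factor $\sqrt n$, up to logarithms.

### B. Uniform Batches Can Be Too Expensive

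Let $Q$ be prime, and identify the $n=Q^2$ agents with the plane $\mathbb F_Q^2$. A central relay reaches one relay per affine line at cost one. Each line relay reaches its points at no cost, and each point reaches the center at no cost. The center is a hub, and in the general model $C(S)$ is the least number of lines covering $S$.

A uniformly random line contains a given point with probability $1/Q$ and a given pair with probability $1/(Q(Q+1))$. Averaging over it satisfies (5) with $\delta^2=1/(Q+1)$. Independent repetitions give

$$\Phi(\delta)\le\min\{Q,\lceil1/(Q\delta^2)\rceil\}.$$

Hence $1\le\Lambda\le2$, and the optimal energy is $\tilde\Theta(\sqrt n+\sqrt\kappa)$.

In contrast, independent uniform sampling needs $Q$ samples to reach $\delta=Q^{-1/2}$. With high probability, every line contains $O(\ln Q)$ of them. The product of $\delta$ and the expected cost of this batch is therefore $\Omega(n^{1/4}/\ln n)$.

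### C. Visiting Can Be Much Cheaper Than Averaging

A chain divided among groups of agents, as in [5], [9], and [10], requires repeated visits to those groups. To measure this requirement, let $\Psi(\delta)$ be the least expected cost of a random set that meets each fixed group of at least $\delta^2n$ agents with probability at least $1/2$. The next result shows that $\Psi$ cannot replace $\Phi$ in (2).

*Proposition 1:* For infinitely many $n$, there is a directed network for which, in the general model,

$$\Lambda=\Omega\big(n^{1/36}/\ln^9n\big)\cdot\sup_{0<\delta\le1}\delta\Psi(\delta).$$

*Proof:* Let $n=Q^3$, with $Q$ a large integer, and let $m=\lceil\log_2n\rceil$. Give each agent an independent uniform word in $\{1,\dots,Q\}^m$. A *cell* consists of the agents with a specified symbol in a specified position. With probability tending to one, the following properties hold.

1) Each cell has at most $2Q^2$ agents. This follows from Chebyshev's inequality and a union bound over the $mQ$ cells.
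2) Any seven cells have at most one common agent. The failure probability is at most $n^2m^7/Q^7$.
3) Every group of $b\le Q/100$ agents meets at least $mb/2$ cells. For a fixed group, failure requires $mb/2$ repeated symbols and has probability at most $2^{mb}(b/Q)^{mb/2}\le5^{-mb}$. There are at most $n^b\le2^{mb}$ such groups.

Fix words with these properties. A central relay reaches a relay for each cell at cost one and each agent directly at cost $1/Q$. Cell relays reach their members for free, and every node reaches the center for free. The center is a hub.

We first bound $\Psi$. Sampling individual agents gives $\Psi(\delta)=O(1/(Q\delta^2))$. By property 3, sampling cells gives $\Psi(\delta)=O(1+Q/\lceil\delta^2n\rceil)$. Using the first bound for $\delta\ge Q^{-1/2}$ and the second otherwise, we get

$$\sup_\delta\delta\Psi(\delta)=O(Q^{-1/2}).\tag{17}$$

To bound $\Phi$ from below, give agent $i$ a zero-one vector $g_i$. It has a coordinate for each family of at most six cells, including the empty family, which equals one if $i$ belongs to every cell of the family. It also has a private coordinate equal to one. Thus $\|g_i\|^2=O(m^6)$.

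Put $k=\lfloor Q^{1/6}\rfloor$. A set of cost at most $k$ lies in a union $S$ of at most $k$ cells and $kQ$ individual agents. By property 1, $|S|\le n/2$.

Define a vector $y$ with entry $(-1)^b$ at each subfamily of $b\le6$ of these cells. For an agent in exactly $\nu$ of them, these entries contribute $\sum_{b\le6}(-1)^b\binom\nu b$ to $\langle g_i,y\rangle$. This sum is one for $\nu=0$, zero for $1\le\nu\le6$, and $O(m^6)$ in general. By property 2, at most $k^7$ agents have $\nu\ge7$.

Choose the private coordinates of $y$ to cancel the remaining nonzero values on $S$, and set all other entries to zero. Then $\langle g_i,y\rangle$ is zero on $S$ and one elsewhere, and

$$\|y\|^2=O(m^{12}k^7+kQ)=O(m^{12}Q^{7/6}).$$

Any weights supported on $S$ consequently have error at least $1/(2\|y\|)$ on these vectors. Relative to the normalization in (4), this error is at least some $\delta_0=\Omega(m^{-9}Q^{-7/12})$.

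A $(\delta_0/2)$-scheme must therefore cost more than $k$ with probability at least $3/4$. Hence $\Lambda=\Omega(k\delta_0)=\Omega(m^{-9}Q^{-5/12})$. Comparison with (17) proves the claim. ■

## VIII. Conclusion

For linear-span algorithms in unrestricted dimension and at high accuracy, the energy of smooth, strongly convex consensus optimization on any directed network is determined, up to logarithms, by the energy of approximate averaging. MAG converts averaging schemes into an optimization method, and the tensor construction shows that no algorithm in this class can do substantially better. It remains open to close the logarithmic gap, to remove the span restriction, and to find nearly optimal averaging schemes efficiently.
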